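# Attainable Accuracy of the Restarted Block Paige–Saunders Method for Nuclear Norm Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restarted block Paige–Saunders bidiagonalization (PSB) method for nuclear norm regularized least squares builds each search space from the right-hand side of the normal equations and the current iterate. This paper studies the effect of rounding errors on this restart when the solution is nonzero and no reorthogonalization is used. First, we show that convergence drives the bidiagonalization towards breakdown. If the computed basis stays well conditioned and the reduced problem is solved accurately, two consecutive errors cannot both be much smaller than the square root of one particular rounding error. For restart length two and a solution with at least four times as many rows as columns, small local errors of size $\varepsilon$ can keep one of every two consecutive errors above a multiple of $\sqrt\varepsilon$. Second, we show that two modified Gram–Schmidt sweeps remove this barrier. If $\varepsilon$ and the error $\tau$ of the inner solver are small enough, the modified method, started from any point at least as good as zero, converges linearly to accuracy $O(\varepsilon+\tau)$ for every restart length $s\ge2$. The constants are explicit, and no rank assumption is made on the matrix, the solution or the computed blocks.

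**Key words:** Nuclear norm regularization; Block PSB process; Restarted algorithm; Rounding errors; Attainable accuracy

**AMS:** 65F10, 65G50, 90C25

## 1 Introduction

Multi-task learning [16] and multivariate regression [19] lead to the nuclear norm regularized least squares (NNRLS) problem

$$\min_{X\in\mathbb R^{n\times\ell}}\Big\{f(X):=\tfrac12\|CX-D\|_F^2+\mu\|X\|_*\Big\},\tag{1}$$

where $C\in\mathbb R^{m\times n}$, $D\in\mathbb R^{m\times\ell}$ and $\mu>0$. Let $X_{\rm opt}$ be the solution, $H=C^TC$ and $G=C^TD$. Feng [7] proposed solving (1) by projection with the block PSB process. His restarted method replaces the current iterate $X$ by the minimizer of $f$ over matrices with columns in

$$\mathcal K_s(H,(G\ \,X))=\operatorname{span}\{H^jG,\ H^jX:\ 0\le j<s\}.$$

He proves convergence in exact arithmetic when $C$ and $X_{\rm opt}$ have full column rank and $s$ is sufficiently large.

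This search space has an unusual feature. The optimality condition of (1) is a linear dependence among the columns of $G$, $X_{\rm opt}$ and $HX_{\rm opt}$. So the better the iterate, the closer the next bidiagonalization is to breakdown. We ask: *what accuracy can be reached by a restart that approaches its own breakdown?*

Existing theory does not answer this question. The single-vector Lanczos process in finite precision is well understood [5, 9, 12, 15]. For the block process, Šimonová and Tichý [17] give sufficient conditions for a model of Greenbaum's type, Sinha [18] derives block Paige identities with rank truncation, and [21] studies backward errors in a lifted space. Krylov methods for regularized quadratics in one vector unknown are analyzed in exact arithmetic in [4]. Search bases that degenerate near convergence are familiar from eigensolvers [10]. We know of no rounding error analysis of a Krylov projection method for (1).

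We obtain two results, both for $X_{\rm opt}\ne0$ and in the standard model with local errors of size $\varepsilon$.

1. **The method as stated in [7] can lose half the digits.** Let $\delta\le1$ and $\delta^+$ be the errors before and after a cycle. Theorem 1 bounds $\delta(\delta+\delta^+)$ from below, up to rounding and inner-solve terms, by a multiple of one rounding error times the smallest singular value of the computed basis. For $s=2$ and $n\ge4\ell$, this gives a worst-case barrier of order $\sqrt\varepsilon$ on every problem (Corollary 1).

2. **Two inexpensive sweeps prevent the loss.** For small $\varepsilon$ and inner error $\tau$, and a start with $f\le f(0)$, the modified method converges linearly to accuracy $O(\varepsilon+\tau)$ for every $s\ge2$ (Theorem 2). This holds even if the blocks are singular and orthogonality is completely lost. In exact arithmetic, the same argument removes all three hypotheses of the convergence result in [7] (Corollary 2).

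Section 2 gives the optimality conditions and the error model. Section 3 interprets a computed cycle as an exact one in a larger space. Section 4 proves the barrier, Section 5 analyzes the modified method, and Section 6 concludes. We write $\langle A,B\rangle=\operatorname{trace}(A^TB)$, $|A|=(A^TA)^{1/2}$, $\|\cdot\|$ for the 2-norm, and $\mathcal R(\cdot)$ for the range.

## 2 Preliminaries

Throughout, $\min\{m,n\}\ge2\ell$, $s\ge2$ and $X_{\rm opt}\ne0$. We scale the problem so that

$$\|C\|=\|D\|_F=1,\qquad\text{and put }\ \omega=1/\mu .$$

For unscaled data, $\omega=\|C\|\|D\|_F/\mu$. Since $X_{\rm opt}\ne0$, we have $\mu<\|G\|\le1$, so $\omega>1$.

### 2.1 Optimality conditions

Every $\Xi\in\partial\|Y\|_*$ satisfies $\|\Xi\|\le1$, and $\Xi v=u$, $\Xi^Tu=v$ for each singular pair $(u,v)$ of $Y$ with positive singular value. In particular, $\Xi|Y|=Y$. Optimality in (1) means that

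$$\Xi_{\rm opt}:=\omega C^T(D-CX_{\rm opt})\in\partial\|X_{\rm opt}\|_* .$$

From $f(X_{\rm opt})\le f(0)=\frac12$ we get $\|D-CX_{\rm opt}\|_F\le1$ and $\|X_{\rm opt}\|_F\le\omega/2$.

Let $\sigma_1=\|X_{\rm opt}\|$, let $v$ be a corresponding unit right singular vector, and put $\lambda=\mu/\sigma_1$. Then

$$(H+\lambda I)X_{\rm opt}v=Gv.\tag{2}$$

This equation also gives $(CX_{\rm opt}v)^T(D-CX_{\rm opt})v=\mu\sigma_1$. Hence

$$\|Gv\|\ge\mu,\qquad\|CX_{\rm opt}v\|\ge\mu\sigma_1.\tag{3}$$

We measure optimality by $e(X)=\big(2f(X)-2f(X_{\rm opt})\big)^{1/2}$. For a general linear map in place of $X\mapsto CX$, error bounds and stability require regularity conditions [6, 20]. For (1) none is needed.

**Lemma 1.** *If $f(X)\le1$, then*

$$\|X\|_F\le\omega,\qquad\|C(X-X_{\rm opt})\|_F\le e(X),\qquad\|X-X_{\rm opt}\|_F\le\omega\,e(X).\tag{4}$$

*In particular, $X_{\rm opt}$ is unique.*

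**Proof.** The first bound follows from $\mu\|X\|_*\le1$. Put $E=X-X_{\rm opt}$, $\Xi=\Xi_{\rm opt}$ and $b=\|X\|_*-\langle\Xi,X\rangle\ge0$. Expanding $f$ gives $e(X)^2=\|CE\|_F^2+2\mu b$, which proves the second bound.

Since $(I-\Xi\Xi^T)X_{\rm opt}=0$,

$$\|E\|_F^2=\|\Xi^TE\|_F^2+\langle X,(I-\Xi\Xi^T)X\rangle .$$

The first term is at most $\omega^2\|CE\|_F^2$, because $\Xi^TE=\omega(D-CX_{\rm opt})^TCE$. For the second, take an SVD $X=\sum_j t_jp_jq_j^T$ and put $c_j=p_j^T\Xi q_j$. Then

$$\sum_jt_j^2\big(1-\|\Xi^Tp_j\|^2\big)\le\sum_jt_j^2(1-c_j^2)\le2\|X\|\sum_jt_j(1-c_j)\le2\omega b=2\omega^2\mu b.$$

Adding the two estimates completes the proof. ∎

### 2.2 The restarted block PSB process in finite precision

Algorithm 1 is one cycle of [7, Algorithm 4]. We keep the factor $\frac12$ of (1) in the reduced problem and omit an additive constant. Write $U=(P_1,\dots,P_s)$ and $W=(Z_1,\dots,Z_s)$, where each block has $2\ell$ columns. Let $B$ be lower block bidiagonal, with diagonal blocks $L_1,\dots,L_s$ and subdiagonal blocks $R_2,\dots,R_s$.

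> **Algorithm 1.** One restart cycle $X\mapsto X^+$.
>
> 1. Compute the QR factorization $(G\ \,X)=P_1(R_G\ \,R_X)$.
> 2. For $j=1,\dots,s$, compute the QR factorization $CP_j-Z_{j-1}R_j^T=Z_jL_j^T$, omitting the second term for $j=1$. If $j<s$, also compute $C^TZ_j-P_jL_j=P_{j+1}R_{j+1}$.
> 3. Set $T=W^TD$.
> 4. Compute an approximation $Y$ to
> $$Y^\circ=\arg\min_Y\ \tfrac12\|B^TY-T\|_F^2+\mu\|Y\|_*.\tag{5}$$
> 5. Set $X^+=UY$.

An **$\varepsilon$-run** of steps 1–2 is a collection of blocks with $P_j^TP_j=Z_j^TZ_j=I$ such that

$$\|P_1R_G-G\|_F\le\varepsilon,\qquad\|P_1R_X-X\|_F\le\varepsilon\|X\|_F,\tag{6}$$

$$\begin{aligned}CP_j&=Z_{j-1}R_j^T+Z_jL_j^T+F_j'&&(j\le s),\\ C^TZ_j&=P_jL_j+P_{j+1}R_{j+1}+F_j&&(j<s),\end{aligned}\tag{7}$$

where $\|F_j\|,\|F_j'\|\le\varepsilon(1+\|B\|)$. Nothing is assumed about inner products between different blocks, or about the ranks of $L_j$ and $R_j$.

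Barring underflow and overflow, floating-point arithmetic with Householder QR produces an $\varepsilon$-run, with $\varepsilon$ equal to the unit roundoff times a low-degree polynomial in $m,n,\ell$. Indeed, the computed triangular factor is exact for a columnwise nearby matrix, and the corresponding exactly orthonormal factor is close to the computed one, whatever the rank [11, Section 19.3]. We take $P_j$ and $Z_j$ to be these exactly orthonormal factors.

From now on,

$$\eta=30s^{3/2}\varepsilon .$$

## 3 A lifted block PSB process

Following Greenbaum's idea [9], we view an $\varepsilon$-run as an exact run for a larger matrix. The construction iterates Paige's augmented matrix [14, 15], and a lift of this kind for block Lanczos appears in [21]. We claim no novelty for the construction, but we prove the a priori bound needed here.

Let $V=(V_1,\dots,V_p)$ with $p\le s$ and $V_j^TV_j=I$. Write $V^TV=I+N_V+N_V^T$ with $N_V$ strictly block upper triangular, and define

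$$K_V=(I+N_V)^{-1},\quad S_V=I-K_V,\quad\Phi_V=VK_V,\quad\widetilde V=\begin{pmatrix}\Phi_V\\ \Phi_VS_V\\ \vdots\\ \Phi_VS_V^{s-1}\end{pmatrix}.$$

Let $\mathbf e_1$ be the first unit vector of $\mathbb R^s$.

**Lemma 2.**

(i) *$\|S_V\|$, $\|\Phi_V\|$ and $\|K_VV^T\|$ are at most $1$, and $\|K_V\|\le2$.*

(ii) *$\widetilde V$ has orthonormal columns, and its first block is $\mathbf e_1\otimes V_1$. The lift of a leading part of $V$ is the corresponding leading part of $\widetilde V$.*

(iii) *With $\Pi_j=I-V_jV_j^T$, the blocks $\Phi_j$ of $\Phi_V$ satisfy*

$$\Phi_j=\Pi_1\cdots\Pi_{j-1}V_j,\qquad I-\sum_{i\le j}\Phi_iV_i^T=\Pi_1\cdots\Pi_j .$$

**Proof.** Drop the subscript $V$. From $V^TV=K^{-1}+K^{-T}-I$ we obtain

$$\Phi^T\Phi=I-S^TS,\qquad KV^TVK^T=I-SS^T.$$

These identities give (i). Since $S^s=0$, the sum $\widetilde V^T\widetilde V=\sum_a(S^a)^T(I-S^TS)S^a$ telescopes to $I$. The rest of (ii) follows from triangularity. Finally, $\Phi(I+N)=V$ reads $\Phi_j=(I-\sum_{i<j}\Phi_iV_i^T)V_j$, and (iii) follows by induction. ∎

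Let $W_-$ and $B_-$ consist of the first $s-1$ block columns of $W$ and $B$.

**Lemma 3.** *For every $\varepsilon$-run with $\eta\le1$, we have $\|B\|\le2$, and there is a matrix $\widehat C=I_s\otimes C+\Delta$ with $\|\Delta\|\le\eta$ such that*

$$\widehat C\widetilde U=\widetilde WB^T,\qquad\widehat C^T\widetilde W_-=\widetilde UB_- .\tag{8}$$

*Consequently $\mathcal R(\widetilde U)\supseteq\mathcal K_s(\widehat C^T\widehat C,\ \mathbf e_1\otimes P_1)$.*

**Proof.** Put $\varepsilon_1=\varepsilon(1+\|B\|)$ and $F_s=C^TZ_s-P_sL_s$. The block $F_s$ is not small, but it will drop out. By (7), $CU=WB^T+F'$ and $C^TW=UB+F$. Computing $W^TCU$ in both ways gives

$$(N_WB^T-B^TN_U)+(N_W^TB^T-B^TN_U^T)=F^TU-W^TF'.$$

The first bracket is strictly block upper triangular and the second is block lower triangular. Writing $\operatorname{up}_1$ and $\operatorname{up}_0$ for the strict and nonstrict block upper triangular parts, we get

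$$\begin{aligned}N_WB^T-B^TN_U&=\operatorname{up}_1(F^TU)-\operatorname{up}_1(W^TF'),\\ N_UB-BN_W&=\operatorname{up}_0(F'^TW)-\operatorname{up}_0(U^TF).\end{aligned}$$

The block $F_s$ occurs only in the last block column of the second equation, which we discard.

Thus both $(A,V,Q,M)=(C,U,W,B^T)$ and $(A,V,Q,M)=(C^T,W_-,U,B_-)$ satisfy

$$AV=QM+E,\qquad N_QM-MN_V=\Psi'-\Psi .$$

Here block column $j$ of $\Psi$ is $Q^TE_j$ with some trailing blocks set to zero. Block row $i$ of $\Psi'$ is $E_i'^TV$ with some leading blocks set to zero. All $E_j$ and $E'_i$ have norm at most $\varepsilon_1$.

Apply Lemma 2(i) to the leading parts of $Q$ and the trailing parts of $V$. Since $K_Q$ and $K_V$ are block upper triangular, each block column of $K_Q\Psi$ and each block row of $\Psi'K_V$ has norm at most $\varepsilon_1$. By Lemma 2(iii), so does each block column of $E-\Phi_Q\Psi$. Therefore

$$\begin{aligned}J_1&:=MS_V-S_QM=K_Q(\Psi-\Psi')K_V,&&\|J_1\|\le4\sqrt s\,\varepsilon_1,\\ J_2&:=A\Phi_V-\Phi_QM=(E-\Phi_Q\Psi)K_V+\Phi_Q\Psi'K_V,&&\|J_2\|\le3\sqrt s\,\varepsilon_1.\end{aligned}$$

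For $0\le a<s$,

$$A\Phi_VS_V^a-\Phi_QS_Q^aM=J_2S_V^a+\sum_{b<a}\Phi_QS_Q^{a-1-b}J_1S_V^b .$$

Stack these equations over $a$. For fixed $b$, the stacked factors $\Phi_QS_Q^{a-1-b}$ form part of $\widetilde Q$, so they have norm at most one. Hence

$$\|(I_s\otimes A)\widetilde V-\widetilde QM\|\le\sqrt s\,\|J_2\|+s\|J_1\|\le7s^{3/2}\varepsilon_1 .$$

This bounds both $\mathcal E_1=(I_s\otimes C)\widetilde U-\widetilde WB^T$ and $\mathcal E_2=(I_s\otimes C)^T\widetilde W_--\widetilde UB_-$. They satisfy $\widetilde W_-^T\mathcal E_1=\mathcal E_2^T\widetilde U$. Thus

$$\Delta=-\mathcal E_1\widetilde U^T-\widetilde W_-\mathcal E_2^T(I-\widetilde U\widetilde U^T)$$

gives (8), with $\|\Delta\|\le7\sqrt2\,s^{3/2}\varepsilon_1\le\frac\eta3(1+\|B\|)$. By (8), $\|B\|\le1+\|\Delta\|$. Since $\eta\le1$, it follows that $\|B\|\le2$ and $\|\Delta\|\le\eta$.

Finally, (8) shows that for $j<s$ the matrix $\widehat C^T\widehat C$ maps the span of the first $j$ blocks of $\widetilde U$ into the span of the first $j+1$. ∎

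## 4 The accuracy barrier

Computing $P_1^TC^TZ_1$ from the two equations in (7) gives

$$P_1^TP_2R_2=F_1'^TZ_1-P_1^TF_1 .\tag{9}$$

With $v$ as in (2), put

$$a=R_Gv,\qquad b=L_1^TR_Xv,\qquad\zeta=a^T\big(F_1'^TZ_1-P_1^TF_1\big)b .$$

By (3), $\|a\|$ and $\|b\|$ are bounded away from zero when $X$ is near $X_{\rm opt}$ and $\varepsilon$ is small. So $\zeta$ is, up to a factor of order one, a single component of the rounding error in the first step. By (9),

$$\zeta=(P_2^TP_1a)^T(R_2b).$$

An accurate input makes the second factor small, and an accurate output requires the first factor to be small.

**Theorem 1.** *There is a constant $c_0$, depending only on $\mu$ and $\sigma_1$, with the following property. Consider any cycle of Algorithm 1 whose first two steps form an $\varepsilon$-run with $\eta\le1$, and in which $\|T-W^TD\|_F\le\tau$ and $\|X^+-UY^\circ\|_F\le\tau$. Let*

$$\delta=\|X-X_{\rm opt}\|_F\le1,\qquad\delta^+=\|X^+-X_{\rm opt}\|_F,\qquad\gamma=\min_{\|y\|=1}\|Uy\| .$$

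*Then*

$$\|R_2b\|\le c_0(\delta+\varepsilon),\tag{10}$$

$$\gamma\,\|P_2^TP_1a\|\le c_0(\delta+\delta^++\varepsilon+\tau),\tag{11}$$

*and consequently*

$$(\delta+\varepsilon)(\delta+\delta^++\varepsilon+\tau)\ge\gamma|\zeta|/c_0^2 .\tag{12}$$

**Proof.** All constants in $O(\cdot)$ depend only on $\mu$ and $\sigma_1$. We use $\|B\|\le2$ from Lemma 3. Put $d=\delta+\varepsilon$ and $X'=P_1R_X$, so that $\|X'-X_{\rm opt}\|_F=O(d)$.

By (7),

$$HX'v=P_1L_1b+P_2R_2b+O(\varepsilon).$$

By (2) and (6), $HX'v=P_1(R_G-\lambda R_X)v+O(d)$. Hence the component of $P_2R_2b$ orthogonal to $\mathcal R(P_1)$ is $O(d)$. By (9), its component in $\mathcal R(P_1)$ is $O(\varepsilon)$. This proves (10).

For (11) we may assume $\gamma>0$. Put $d^+=(\delta+\delta^++\varepsilon+\tau)/\gamma$, and note that $d\le d^+$ because $\gamma\le1$. Let $Y_0$ have first block $R_X$ and all other blocks zero. Then $UY_0=X'$, so

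$$\|Y^\circ-Y_0\|_F\le\gamma^{-1}\|UY^\circ-X'\|_F=O(d^+).$$

The optimality condition of (5) is

$$BT=BB^TY^\circ+\mu\Xi,\qquad\Xi\in\partial\|Y^\circ\|_* .$$

Multiply by $v$ and take the second block, denoted by $[\cdot]_2$. By (6) and (7),

$$[BTv]_2=(Z_1R_2^T+Z_2L_2^T)^TDv+O(\tau)=P_2^TP_1a+O(\varepsilon+\tau).$$

By (10),

$$[BB^TY^\circ v]_2=R_2b+O(d^+)=O(d^+).$$

It remains to bound $[\Xi v]_2$. The Araki–Yamagami inequality [1] states that $\||A|-|A'|\|_F\le\sqrt2\|A-A'\|_F$ for matrices of equal size. Since $|Y_0|=|X'|$, it gives $\||Y^\circ|-|X_{\rm opt}|\|_F=O(d^+)$. Therefore

$$\sigma_1\Xi v=\Xi|X_{\rm opt}|v=\Xi|Y^\circ|v+O(d^+)=Y^\circ v+O(d^+)=Y_0v+O(d^+).$$

The second block of $Y_0$ vanishes, so $[\Xi v]_2=O(d^+)$. This proves (11). Multiplying (10) and (11) gives (12). ∎

Suppose that $|\zeta|$ is of order $\varepsilon$, $\gamma$ is of order one and $\tau=O(\varepsilon)$. Then (12) forces $\max\{\delta,\delta^+\}$ to be at least of order $\sqrt\varepsilon$. We next show that a single local error can produce such a loss.

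**Corollary 1.** *Let $\eta\le1$ and $\delta\le\min\{1,\mu\sigma_1/2\}$. Suppose that an exact run from $(G\ \,X)$ has $U^TU=I$ and*

$$\sigma_{\min}(L_{j-1}),\ \sigma_{\min}(R_j)\ge\beta>0\qquad(3\le j\le s).$$

*Then there is an $\varepsilon$-run with one local error for which Algorithm 1, with steps 3–5 exact, gives*

$$\delta+\delta^++\varepsilon\ge c\,\min\{1,\varepsilon/\delta\},\tag{13}$$

*where $c>0$ depends only on $\mu,\sigma_1,s,\beta$.*

*In particular, let $s=2$ and $n\ge4\ell$. There is $c'>0$ such that, for all sufficiently small $\varepsilon$ and every starting matrix, some sequence of $\varepsilon$-runs gives*

$$\max\big\{\|X^{(i)}-X_{\rm opt}\|_F,\ \|X^{(i+1)}-X_{\rm opt}\|_F\big\}\ge c'\sqrt\varepsilon\qquad\text{for all }i.$$

**Proof.** In the exact run, $\|b\|=\|CXv\|\ge\mu\sigma_1/2$ by (3). Thus (10) gives $\sigma_{\min}(R_2)\le c_1\delta$ with $c_1=2c_0/(\mu\sigma_1)$. Choose a unit vector $w$ with $\|R_2^Tw\|\le c_1\delta$, and let $p=Gv/\|Gv\|\in\mathcal R(P_1)$. Replace $P_2$ by

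$$P_2'=P_2+\big((\cos\alpha-1)P_2w+(\sin\alpha)p\big)w^T,$$

keep $R_2$, and continue exactly. The block $P_2'$ has orthonormal columns. The only local error is $F_1=(P_2-P_2')R_2$, which has norm at most $\alpha c_1\delta$.

The QR factors, with fixed signs on the diagonal, are Lipschitz functions on bounded sets of matrices with $\sigma_{\min}\ge\beta/2$. Hence there is $\alpha_0(s,\beta)\in(0,\frac12]$ such that $\gamma\ge\frac12$ for all $\alpha\le\alpha_0$. Take $\alpha=\min\{\alpha_0,\varepsilon/(c_1\delta)\}$, with $\alpha=\alpha_0$ if $\delta=0$. Then

$$\|P_2'^TP_1a\|=\|Gv\|\sin\alpha\ge\mu\sin\alpha,$$

and (11) gives (13).

For $s=2$ the condition involving $\beta$ is empty, and $n\ge4\ell$ allows $P_2\perp P_1$ in the exact run. Put $c'=\sqrt{c/3}$, and use the above run whenever $\delta<c'\sqrt\varepsilon$. For small $\varepsilon$, (13) gives $\delta^+\ge3c'\sqrt\varepsilon-c'\sqrt\varepsilon-\varepsilon\ge c'\sqrt\varepsilon$. ∎

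**Remark 4.1.** By (13), an iterate with $\delta\le\varepsilon$ can be followed by one with an error of order one. The stopping tolerance $10^{-8}$ in [7] is close to the square root of the machine precision, so the experiments there need not reveal this behavior.

**Remark 4.2.** For $s>2$, the hypothesis of Corollary 1 can hold uniformly as $\delta\to0$. Let $C$ and $X_{\rm opt}$ have full column rank, and put $X=X_{\rm opt}+tE$ and $E'=HE+\mu E|X_{\rm opt}|^{-1}$. Then $HX+\mu X|X_{\rm opt}|^{-1}-G=tE'$, so for $t\ne0$,

$$\mathcal K_j(H,(G\ \,X))=\mathcal R\big(X,\ G,\dots,H^{j-1}G,\ E',\dots,H^{j-2}E'\big).$$

Suppose the columns on the right are independent for $j=s$ and $t=0$. Then these spaces converge as $t\to0$, and for $j\ge3$ the $j$th limit is spanned by the previous one and its image under $H$. Thus $R_3,\dots,R_s$ stay uniformly nonsingular, while $\sigma_{\min}(L_j)\ge\sigma_{\min}(C)$. Only $R_2$ degenerates.

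## 5 A modified restart method

The lift shows what goes wrong. Since $\sum_a\Phi_WS_W^a=W$, step 3 of Algorithm 1 computes $\widetilde W^T(\mathbf 1\otimes D)$, where $\mathbf 1$ is the vector of ones. It therefore places $D$ in *every* copy of the problem. The lifted problem that is equivalent to (1) has right-hand side $\mathbf e_1\otimes D$, and its solution lies in the first copy.

We should therefore use $T=\Phi_W^TD$ and $X^+=\Phi_UY$. By Lemma 2(iii), these are computed by the forward and backward modified Gram–Schmidt sweeps that Björck and Paige [3] used for least squares and minimum norm problems.

> **Algorithm 2.** Algorithm 1 with steps 3 and 5 replaced as follows.
>
> 3′. Set $D_0=D$. For $j=1,\dots,s$, set $T_j=Z_j^TD_{j-1}$ and $D_j=D_{j-1}-Z_jT_j$. Stack the $T_j$ to form $T$.
>
> 5′. Set $X^+=0$. For $j=s,\dots,1$, replace $X^+$ by $X^++P_j(Y_j-P_j^TX^+)$, where $Y_j$ is the $j$th block of $Y$.

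The bases and $B$ are unchanged, and no further products with $C$ are needed. The extra work per cycle is $O(s(m+n)\ell^2)$, compared with $O(s^2(m+n)\ell^2)$ for full reorthogonalization.

We assume that each step of a sweep commits an error of at most $\varepsilon$ times the Frobenius norm of its input, as it does in floating-point arithmetic. A forward step $D_{j-1}\mapsto(T_j,D_j)$ is an isometry, and a backward step $(Y_j,X^+)\mapsto X^+$ is a contraction. For $s\varepsilon\le1$ we have $(1+\varepsilon)^s-1\le2s\varepsilon$, and so

$$\|T-\Phi_W^TD\|_F\le2s\varepsilon,\qquad\|X^+-\Phi_UY\|_F\le2s\varepsilon\|Y\|_F .\tag{14}$$

### 5.1 Convergence analysis

We need two lemmas. The first shows that one cycle satisfies the same descent inequality as a proximal point step. It combines the shifted systems of [7, Lemma 3] with the usual quadratic majorant of the nuclear norm [2] and classical Chebyshev-type polynomials (cf. [13]). The comparison point $\bar X$ is arbitrary and need not be optimal.

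**Lemma 4.** *Let $g(X)=\frac12\langle X,AX\rangle-\langle G',X\rangle+\mu\|X\|_*$, where $0\preceq A\preceq LI$ and $L>0$. Let $X'$ and $\bar X$ be arbitrary. Then some $X''$ with $\mathcal R(X'')\subseteq\mathcal K_s(A,(G'\ \,X'))$ satisfies*

$$g(X'')\le g(\bar X)+\tfrac\nu2\|X'-\bar X\|_F^2\tag{15}$$

*in each of the following cases:*

(i) $\nu=L\tan^2\dfrac{\pi}{4s-2}$.

(ii) *$\bar X\neq0$ and $\nu=\dfrac{4L\hat\rho^{\,2s-3}}{(1-\hat\rho^{\,2s-2})^2}$, where $\hat\rho=\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\kappa$ is the condition number of $A+\mu\|\bar X\|^{-1}I$.*

**Proof.** If $\bar X=0$, take $X''=0$. Otherwise use a compact SVD to write $\bar X=\sum_iz_iv_i^T$, where the $v_i$ are orthonormal and the $\|z_i\|$ are the singular values. Put $\lambda_i=\mu/\|z_i\|$ and $A_i=A+\lambda_iI$.

For $X''=\sum_iy_iv_i^T$ we have $\|X''\|_*\le\sum_i\|y_i\|$, and hence

$$g(X'')\le\sum_i\psi_i(y_i),\qquad\psi_i(y)=\tfrac12y^TA_iy-y^TG'v_i+\tfrac\mu2\|z_i\|.$$

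Equality holds when $y_i=z_i$ for all $i$.

Suppose that $q_i$ is a polynomial of degree at most $s-1$ with

$$q_i(-\lambda_i)=1,\qquad(t+\lambda_i+\nu)\,q_i(t)^2\le\nu\quad\text{for every eigenvalue }t\text{ of }A.\tag{16}$$

Put $\hat y_i=A_i^{-1}G'v_i$ and $y_i=\hat y_i+q_i(A)(X'v_i-\hat y_i)$. Since $t+\lambda_i$ divides $1-q_i(t)$, the vector $y_i$ lies in $\mathcal K_s(A,(G'\ \,X'))$.

Work in an orthonormal eigenbasis of $A$. Consider a coordinate with eigenvalue $t$, put $r=t+\lambda_i$, and let $\alpha$ and $\beta$ be the coordinates of $X'v_i-z_i$ and $z_i-\hat y_i$. This coordinate contributes

$$rq_i(t)^2(\alpha+\beta)^2-r\beta^2\le\frac{r\nu}{r+\nu}(\alpha+\beta)^2-r\beta^2\le\nu\alpha^2$$

to $2\psi_i(y_i)-2\psi_i(z_i)$. The last inequality is equivalent to $(\nu\alpha-r\beta)^2\ge0$. Summing over coordinates and over $i$ gives (15). It remains to construct polynomials satisfying (16).

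(i) Define

$$q(t)=\sqrt{\frac{\nu}{t+\nu}}\,\sin\big((2s-1)\varphi\big),\qquad\sin^2\varphi=\frac{t+\nu}{L+\nu},\quad0\le\varphi\le\frac\pi2 .$$

This is a polynomial of degree $s-1$ in $t$. The point $t=0$ corresponds to $\varphi=\pi/(4s-2)$. Thus $q(0)=1$, and all zeros $t_j$ of $q$ are positive.

On $[-\nu,L]$ we have $(t+\nu)q(t)^2\le\nu$, with equality at the interior point $0$. Differentiating there gives $q'(0)=-1/(2\nu)$. Hence

$$q(-\lambda_i)^2=\prod_j\Big(1+\frac{\lambda_i}{t_j}\Big)^2\ge\Big(1+\frac{\lambda_i}{2\nu}\Big)^2\ge1+\frac{\lambda_i}\nu .$$

For $t\ge0$ we have $t+\lambda_i+\nu\le(1+\lambda_i/\nu)(t+\nu)$. So $q_i=q/q(-\lambda_i)$ satisfies (16).

(ii) Let $h_0\le h_1$ be the extreme eigenvalues of $A$. If $h_0=h_1$, take $q_i$ linear with its zero there. Otherwise let

$$\rho_i=\frac{h_1-h_0}{(\sqrt{h_1+\lambda_i}+\sqrt{h_0+\lambda_i})^2},$$

so that $\rho_i\le\hat\rho$ and $(h_1+\lambda_i)\rho_i\le L$. Let $q_i$ be the Chebyshev polynomial of degree $s-1$ for $[h_0,h_1]$, normalized at $-\lambda_i$. On this interval $|q_i|\le2\rho_i^{s-1}/(1+\rho_i^{2s-2})$, and therefore

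$$\frac{(t+\lambda_i)q_i(t)^2}{1-q_i(t)^2}\le\frac{4(h_1+\lambda_i)\rho_i^{2s-2}}{(1-\rho_i^{2s-2})^2}\le\nu .$$

This is (16). ∎

A uniform $O(\eta)$ bound on the perturbation of the objective would give only $O(\sqrt\eta)$ for $e$. The second lemma avoids this loss. Put $\bar e=(e(0)^2+1)^{1/2}$, so that $f(X)\le1$ if and only if $e(X)\le\bar e$. Since $e(0)\le1$, we have $\bar e>e(0)+\frac14$.

**Lemma 5.** *Let $\|\Delta\|\le\eta$, $\|\Gamma\|_F\le2\eta$ and $\eta\omega\le\frac1{10}$, and define*

$$g(X)=\tfrac12\|(C+\Delta)X\|_F^2-\langle(C+\Delta)^TD+\Gamma,X\rangle+\mu\|X\|_* .$$

*Suppose that $g(X)\le g(\bar X)+\frac12\beta^2$, and put $r=(e(\bar X)^2+\beta^2)^{1/2}$. If $r+8\eta\omega<\bar e$, then $e(X)\le r+8\eta\omega$.*

**Proof.** Add a constant to $g$ so that $g(X_{\rm opt})=0$. Let $M$ satisfy $f(M)\le1$, and put $E=M-X_{\rm opt}$. Then

$$g(M)-\tfrac12e(M)^2=\langle\Delta E,CM-D\rangle+\langle\Delta X_{\rm opt},CE\rangle+\tfrac12\langle\Delta E,\Delta(M+X_{\rm opt})\rangle-\langle\Gamma,E\rangle .$$

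By (4), the right side is at most $(\sqrt2+\frac12+\frac34\eta\omega+2)\eta\omega\,e(M)$ in absolute value. With $\xi=8\eta\omega$, this gives

$$e(M)\big(e(M)-\xi\big)\le2g(M)\le e(M)\big(e(M)+\xi\big).$$

Taking $M=\bar X$ yields $2g(X)\le r(r+\xi)$. By convexity, $2g\le r(r+\xi)$ on the whole segment from $X_{\rm opt}$ to $X$. If $e(X)>r+\xi$, this segment contains a point $M$ with $r+\xi<e(M)\le\bar e$. At that point $2g(M)>r(r+\xi)$, a contradiction. ∎

As in [7], let $\varkappa$ be the condition number of $H+\frac\mu{\sigma_1}I$, and let $\rho=\frac{\sqrt\varkappa-1}{\sqrt\varkappa+1}$. Define

$$\theta=\min\left\{\max\Big\{\frac12,\ 1-\frac{s^2}{6\omega^2}\Big\}^{1/2},\ \ 3\omega(\rho+2\eta)^{s-3/2}\right\}<1.\tag{17}$$

**Theorem 2.** *Let $s\ge2$ and $f(X^{(1)})\le f(0)$. Generate $X^{(2)},X^{(3)},\dots$ by Algorithm 2. Suppose that in every cycle steps 1–2 form an $\varepsilon$-run, the sweeps satisfy (14), and $\|Y-Y^\circ\|_F\le\tau$. If*

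$$\phi:=17\eta\omega+\tau\le\frac{1-\theta}4,$$

*then for all $i\ge1$,*

$$\|X^{(i)}-X_{\rm opt}\|_F\le\omega\Big(\theta^{\,i-1}+\frac{2\phi}{1-\theta}\Big).\tag{18}$$

**Proof.** Note that $\eta\le\eta\omega\le\frac1{68}$ and $\tau\le\frac14$. Merely rounding a rank-deficient matrix can change $e$ by an amount of order $\sqrt\varepsilon$, so we follow a nearby sequence. We construct matrices $\check X_i$ with

$$e_i:=e(\check X_i)\le\theta^{i-1}e(0)+\frac\phi{1-\theta},\qquad\|X^{(i)}-\check X_i\|_F\le\tau+4s\varepsilon\omega .\tag{19}$$

These bounds give $e_i<\bar e$, and then (4) gives (18).

Take $\check X_1=X^{(1)}$, and assume (19) for some $i$. Then $\|X^{(i)}\|_F\le2\omega$. By (6), the matrix $X'=P_1R_X$ of cycle $i$ satisfies

$$\|X'-\check X_i\|_F\le\tau+\eta\omega .\tag{20}$$

*Step 1: the lifted problem.* Let $\tilde f$ and $\tilde e$ refer to problem (1) with data $I_s\otimes C$ and $\widetilde D=\mathbf e_1\otimes D$. Then $\tilde f(\mathbf e_1\otimes M)=f(M)$. Moreover, the top $n\times\ell$ block $M_0$ of any $\widehat M$ satisfies $f(M_0)\le\tilde f(\widehat M)$. Thus the lifted problem has solution $\mathbf e_1\otimes X_{\rm opt}$, and it has the same scaling, optimal value, $\omega$ and $\bar e$ as (1). Lemmas 1 and 5 apply to it. Take $\widehat C$ from Lemma 3, and put $A=\widehat C^T\widehat C$ and $L=(1+\eta)^2$.

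*Step 2: a comparison point.* We find $\bar X$ and $\nu\le1$ such that Lemma 4, applied to $A$ and $\mathbf e_1\otimes\bar X$, has constant at most $\nu$, and

$$e(\bar X)^2+\nu\|\bar X-\check X_i\|_F^2\le\theta^2e_i^2 .\tag{21}$$

Suppose first that $\theta$ is the first term in (17). Convexity of the tangent on $[0,\pi/6]$ gives

$$\tan\frac\pi{4s-2}\le\frac{\sqrt3}{2s-1}\le\frac2{\sqrt3\,s}.$$

So Lemma 4(i) allows $\nu=3/(2s^2)$. Put $t=\min\{1,s^2/(3\omega^2)\}$ and $\bar X=(1-t)\check X_i+tX_{\rm opt}$. By convexity of $f$ and (4), the left side of (21) is at most

$$(1-t+\nu t^2\omega^2)e_i^2\le(1-t/2)e_i^2=\theta^2e_i^2 .$$

Suppose next that $\theta$ is the second term, and take $\bar X=X_{\rm opt}$. Let $\alpha_1\ge\alpha_0$ be the extreme singular values of $\binom{C}{\sqrt\lambda I}$, so that $\alpha_1\ge1$. Those of $\binom{\widehat C}{\sqrt\lambda I}$ differ from them by at most $\eta$. Hence

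$$\hat\rho\le\frac{\alpha_1-\alpha_0+2\eta}{\alpha_1+\alpha_0}\le\rho+2\eta .$$

Since $\theta<1$, we have $\hat\rho^{\,2s-2}\le\frac19$. So Lemma 4(ii) allows $\nu=\theta^2/\omega^2$, and (21) follows from (4).

In both cases, (20), (21) and the triangle inequality give

$$r:=\big(e(\bar X)^2+\nu\|\bar X-X'\|_F^2\big)^{1/2}\le\theta e_i+\tau+\eta\omega .$$

Consequently

$$r+16\eta\omega\le\theta e_i+\phi\le\theta^ie(0)+\frac{\phi}{1-\theta}<\bar e .\tag{22}$$

*Step 3: the search space contains a good point.* Put $G'=\mathbf e_1\otimes P_1R_G$. Then $G'=\widehat C^T\widetilde D+\Gamma$ with $\|\Gamma\|_F\le\varepsilon+\eta\le2\eta$. Apply Lemma 4 with this $G'$, the starting matrix $\mathbf e_1\otimes X'$ and the comparison point $\mathbf e_1\otimes\bar X$. By Lemma 3, the resulting $X''$ has its columns in $\mathcal R(\widetilde U)$. By Lemma 5 and (22),

$$\tilde e(X'')\le r+8\eta\omega .$$

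*Step 4: the reduced problem finds a point almost as good.* By (14), $T=\widetilde W^T\widetilde D+E_T$ with $\|E_T\|_F\le2s\varepsilon$. By (8), the objective in (5) equals, up to a constant,

$$\tfrac12\|\widehat C\widehat M\|_F^2-\langle\widehat C^T\widetilde D+\Gamma',\widehat M\rangle+\mu\|\widehat M\|_*,\qquad\widehat M=\widetilde UY,\quad\Gamma'=\widehat C^T\widetilde WE_T .$$

Here $\|\Gamma'\|_F\le2\eta$. The value of this function at $\widetilde UY^\circ$ is at most its value at $X''$. Lemma 5 with $\beta=0$ and (22) give

$$\tilde e(\widetilde UY^\circ)\le r+16\eta\omega .$$

Let $\check X_{i+1}=\Phi_UY^\circ$, the top block of $\widetilde UY^\circ$. By Step 1 and (22), it satisfies the first bound in (19). By (4), $\|Y^\circ\|_F=\|\widetilde UY^\circ\|_F\le\omega$. Hence (14) and $\|\Phi_U\|\le1$ give

$$\|X^{(i+1)}-\check X_{i+1}\|_F\le\tau+2s\varepsilon(\omega+\tau)\le\tau+4s\varepsilon\omega .$$

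This completes the induction. ∎

**Corollary 2.** *In exact arithmetic, let $X^{(i+1)}$ minimize $f$ over matrices with columns in $\mathcal K_s(H,(G\ \,X^{(i)}))$, as in [7, Algorithm 3], and let $f(X^{(1)})\le f(0)$. For every $s\ge2$, and whatever the ranks of $C$ and $X_{\rm opt}\ne0$,*

$$f(X^{(i+1)})-f(X_{\rm opt})\le\theta^2\big(f(X^{(i)})-f(X_{\rm opt})\big),$$

*where $\theta$ is given by (17) with $\eta=0$.*

**Proof.** Every iterate satisfies $f(X^{(i)})\le f(0)$. Apply Lemma 4 with $A=H$, $G'=G$ and $X'=X^{(i)}$, choosing $\bar X$ as in Step 2 with $\check X_i=X^{(i)}$. Then (15) and (21) give the claim. ∎

**Remark 5.1.** Suppose that $\theta\le1/\sqrt2$, as holds for $s\ge\sqrt3\,\omega$, and that $\tau\le\eta\omega$. The limiting accuracy in (18) is then $O(s^{3/2}\omega^2\varepsilon)$. The factor $\omega^2$ is the worst-case sensitivity of the problem itself. For $C=\operatorname{diag}(1,c)$, $D=(0,1)^T$ and $\mu<c\le1$, the nonzero entry of $X_{\rm opt}$ is $(c-\mu)/c^2$, and its derivative with respect to $c$ tends to $\omega^2$ as $c\downarrow\mu$.

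## 6 Conclusions

Restarting from $G$ and the current iterate makes the block $R_2$ nearly singular as the method converges. If the projection then treats the computed bases as orthonormal, a local error $\varepsilon$ can turn an error $\delta$ into one of order $\min\{1,\varepsilon/\delta\}$. We proved the resulting $\sqrt\varepsilon$ barrier for every problem with nonzero solution when $s=2$ and $n\ge4\ell$. For longer cycles, the lower bound requires the computed basis, or the later blocks of the exact run, to be well conditioned.

With the two sweeps of Algorithm 2, and sufficiently small $\varepsilon$ and $\tau$, the method converges linearly to accuracy $O(\varepsilon+\tau)$ for every restart length $s\ge2$. It needs no reorthogonalization, deflation or rank decisions.

All statements are proved in the error model of Sections 2.2 and 5, and no numerical experiments are reported. The upper bound covers floating-point arithmetic. The runs in Corollary 1 are worst cases within the model, and we do not claim that a particular machine produces them.

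## References

[1] H. Araki and S. Yamagami, *An inequality for Hilbert–Schmidt norm*, Comm. Math. Phys., 81 (1981), pp. 89–96.

[2] A. Argyriou, T. Evgeniou, and M. Pontil, *Convex multi-task feature learning*, Mach. Learn., 73 (2008), pp. 243–272.

[3] Å. Björck and C. C. Paige, *Loss and recapture of orthogonality in the modified Gram–Schmidt algorithm*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 176–190.

[4] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, arXiv:1806.09222.

[5] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268.

[6] Y. Cui, T. Hoheisel, T. T. A. Nghia, and D. Sun, *Lipschitz stability of least-squares problems regularized by functions with $\mathcal C^2$-cone reducible conjugates*, arXiv:2409.13118.

[7] B. Feng, *A block Paige-Saunders bidiagonalization framework for large-scale nuclear norm regularized least squares problems*, Research Square preprint, 2026, doi:10.21203/rs.3.rs-10284990/v1.

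[8] O. Fercoq and Z. Qu, *Adaptive restart of accelerated gradient methods under local quadratic growth condition*, IMA J. Numer. Anal., 39 (2019), pp. 2069–2095. (Step 2 of Theorem 2 follows the principle, shown there for accelerated gradient methods, that quadratic growth gives a linear rate for every restart length.)

[9] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[10] U. Hetmaniuk and R. Lehoucq, *Basis selection in LOBPCG*, J. Comput. Phys., 218 (2006), pp. 324–332.

[11] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[12] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, arXiv:1708.07788.

[13] A. S. Nemirovsky, *On optimality of Krylov's information when solving linear operator equations*, J. Complexity, 7 (1991), pp. 121–130.

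[14] C. C. Paige, *A useful form of unitary matrix obtained from any sequence of unit 2-norm $n$-vectors*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 565–583.

[15] C. C. Paige, *An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2347–2359.

[16] T. K. Pong, P. Tseng, S. Ji, and J. Ye, *Trace norm regularization: reformulations, algorithms, and multi-task learning*, SIAM J. Optim., 20 (2010), pp. 3465–3489.

[17] D. Šimonová and P. Tichý, *On finite precision block Lanczos computations*, arXiv:2507.16484.

[18] M. Sinha, *Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model*, arXiv:2609.08066.

[19] M. Yuan, A. Ekici, Z. Lu, and R. Monteiro, *Dimension reduction and coefficient estimation in multivariate linear regression*, J. R. Stat. Soc. Ser. B, 69 (2007), pp. 329–346.

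[20] Z. Zhou and A. M.-C. So, *A unified approach to error bounds for structured convex optimization problems*, arXiv:1512.03518.

[21] *Two-sided bounds on minimal lifted backward errors and bright-dark geometry of Lanczos ghost clusters*, arXiv:2612.49607.
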